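# Simple decrease in derivative-free Inexact Restoration: convergence with random first steps and an exponential lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative-free Inexact Restoration method of Arouxét, Echebest and Pilotta backtracks until the objective function decreases, by any amount. An example shows that this test does not yield their convergence theorem. We study how much can be recovered without a sufficient decrease test. Let the first trial step be uniform in $[1-w,1]$, and let $p$ be the number of degrees of freedom. Assume Lipschitz derivatives, successful restoration, a Jacobian of full rank and a Lipschitz stable projected gradient. Then the method has a KKT limit point almost surely. For small interpolation radii, it reaches accuracy $\varepsilon$ in at most $(c/w)^{8p}\varepsilon^{-2}$ expected iterations if step reductions are remembered, and in at most $c^{p^2}w^{-8p}\varepsilon^{-2}$ if they are not. Conversely, for large $p$, small radii and $w$ bounded away from $1$, there are linearly constrained problems on which every sequence of first steps in $[1-w,1]$ needs $\Omega(w^{-p/7}\varepsilon^{-2})$ iterations. Under these assumptions the worst case is therefore $w^{-\Theta(p)}\varepsilon^{-2}$, for $w\le 1/2$ in the first variant and for $w\le 2^{-p}$ in the second.

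## 1. Introduction

We consider the problem

$$\min f(x)\quad\text{subject to}\quad x\in\Omega,\quad C(x)=0, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a box, $C:\mathbb R^n\to\mathbb R^m$, $p=n-m\ge1$, and only values of $f$ and $C$ can be computed.

Arouxét, Echebest and Pilotta [1] proposed for (1) the method IR-DFO, a derivative-free form of the Inexact Restoration (IR) algorithm of Martínez and Pilotta [2]. Its Optimization phase halves the step along a projected simplex gradient until $f$ decreases. This test is called *simple decrease*. The convergence proof in [1] uses a *sufficient* decrease, which the algorithm does not enforce.

It is classical that simple decrease can fail for the gradient method [3, Section 1.2], [4, Section 6.3]. Derivative-free methods usually avoid the failure by requiring sufficient decrease or by keeping the iterates on a mesh [5,6]. Some random search methods use simple decrease, but sample each trial point from a density on the whole space [7]. With sufficient decrease, IR methods have $O(\varepsilon^{-2})$ complexity [8]. For general algorithms this order is optimal [9], already in dimension seven [10], and $\Omega(n\varepsilon^{-2})$ function values are needed in high dimension [11]. None of these results says what the absence of a sufficient decrease test costs.

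In this work we keep the search direction and the acceptance tests of [1], and vary the length of the first trial step. We obtain three results.

1. With the first step of [1], every limit point can fail to be a KKT point, even for a convex quadratic objective (Example 1).
2. Under hypotheses (A1)–(A5) below, one random number per iteration restores convergence for every objective function. For small interpolation radii it also restores the order $\varepsilon^{-2}$ (Theorems 1 and 2). The random step may lie in an arbitrarily short interval $[1-w,1]$.
3. No rule that keeps the first step in a fixed interval $[a,1]$, $a>0$, avoids a factor exponential in $p$, even with very accurate models (Theorem 3).

Since a sufficient decrease test gives a bound independent of $p$, its advantage over random first steps lies entirely in the dependence on the dimension. We know of no earlier result of type 2 or 3.

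The upper bound rests on the observation that, while $f$ stays constant, each random step adds a dimension to the set of reachable points. This resembles accessibility arguments in control theory [12]. We make it quantitative with finite differences, since $f$ need not be twice differentiable. The lower bound reuses dimensions by shrinking old coordinates without changing $f$. It stores a number as an angle, a device suggested by the spirals of Nash [13].

Section 2 recalls IR-DFO and gives the example. Section 3 states the hypotheses and the algorithm. The upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 contains the conclusions.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $P_T$ is the orthogonal projection onto $T$, and $C'(x)$ is the Jacobian of $C$.

## 2. The IR-DFO method

Define

$$h(x)=\|C(x)\|,\qquad \psi(x,\theta)=\theta f(x)+(1-\theta)h(x),$$

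$$T(y)=\{x\in\Omega: C'(y)(x-y)=0\},\qquad d_c(y)=P_{T(y)}(y-\nabla f(y))-y .$$

Since $T(y)$ is a polyhedron, a feasible $y$ is a KKT point if and only if $d_c(y)=0$.

Given $x^k$, the Restoration phase finds $y^k\in\Omega$ with

$$h(y^k)\le\alpha h(x^k),\qquad \|y^k-x^k\|\le\beta h(x^k), \tag{2}$$

where $\alpha\in(0,1)$. Linear interpolation in a ball of radius at most $r_k$, where $r_k\to0$, gives approximations $g_k$ of $\nabla f(y^k)$ and $A_k$ of $C'(y^k)$. The search direction is

$$d_k=P_{\pi_k}(y^k-g_k)-y^k,\qquad \pi_k=\{x\in\Omega:A_k(x-y^k)=0\}.$$

The variational inequality of the projection gives

$$\langle\nabla f(y),d_c(y)\rangle\le-\|d_c(y)\|^2,\qquad \langle g_k,d_k\rangle\le-\|d_k\|^2. \tag{3}$$

The step $t$ starts at $\min\{1,\delta_{k,0}/\|d_k\|\}$, where $\delta_{k,0}\ge\delta_{\min}$ is a trust-region radius. It is halved until $z=y^k+td_k$ satisfies $f(z)<f(y^k)$. Set

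$$\mathrm{Pred}(\theta)=\theta[f(x^k)-f(z)]+(1-\theta)[h(x^k)-h(y^k)],\qquad \mathrm{Ared}(\theta)=\psi(x^k,\theta)-\psi(z,\theta).$$

To *update* $\theta$ means to replace it by the largest number in $[0,\theta]$ that satisfies

$$\mathrm{Pred}(\theta)\ge\tfrac12[h(x^k)-h(y^k)]. \tag{4}$$

After this update, $z$ is accepted if

$$\mathrm{Ared}(\theta)\ge0.1\,\mathrm{Pred}(\theta). \tag{5}$$

If $C$ is affine and $x^k$ is feasible, then $y^k=x^k$, $A_k=C'$ and $\mathrm{Ared}=\mathrm{Pred}$. In that case every decrease of $f$ is accepted.

**Example 1.** Let $f(x)=x_1^2$, $C(x)=x_2$, $\Omega=[-4,4]^2$ and $x^0=(3,0)$. Take $\delta_{k,0}=6$ and $r_k=2/(k+2)^2$, the radii of [1, Section 5.1]. With $\sigma_k=\operatorname{sign}x_1^k$, interpolate at $x^k$, $x^k-\sigma_kr_ke_1$ and $x^k+r_ke_2$. These sets are uniformly poised, and $g_k=(2x_1^k-\sigma_kr_k,0)$. The step $t=1$ is always accepted, and $|x_1^{k+1}|=|x_1^k|-r_k$. Since $\sum r_k<1.3$, we have $|x_1^k|>1.7$ and $\|d_k\|>2$ for all $k$. The only KKT point is the origin.

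Thus Theorems 5 and 6 of [1] do not hold as stated. The proof of the former shows that *some* step gives sufficient decrease, but backtracking may stop before reaching it.

## 3. Inexact Restoration with a variable first step

### 3.1. General hypotheses

We use one constant $\Lambda\ge1$ for all bounds on the data, and write $N=\{x\in\Omega:h(x)\le1/\Lambda\}$.

- **(A1)** $\Omega$ is a compact box. On $\Omega$, the quantities $f-\min_\Omega f$, $h$, $\|\nabla f\|$ and $\|C'\|$ are at most $\Lambda$.
- **(A2)** $\nabla f$ and $C'$ are $\Lambda$-Lipschitz on $\Omega$.
- **(A3)** The Restoration phase always achieves (2). The parameters $\beta$, $1/(1-\alpha)$, $1/\theta_{-1}$ and $\sum_k\omega_k$ of Algorithm 1 are at most $\Lambda$.
- **(A4)** For some $\kappa\ge1$, both $\|g_k-\nabla f(y^k)\|$ and $\|A_k-C'(y^k)\|$ are at most $\kappa r_k$.
- **(A5)** On $N$, the $m$th singular value of $C'$ is at least $1/\Lambda$ and $d_c$ is $\Lambda$-Lipschitz. Also, $\|d_k-d_c(y^k)\|\le\Lambda\kappa r_k$ whenever $y^k\in N$ and $\kappa r_k\le1/\Lambda$.

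Hypotheses (A1)–(A4) correspond to the setting of [1]. Hypothesis (A5) is additional, and we do not claim that it follows from the Mangasarian–Fromovitz condition. It holds for large $\Lambda$ in the following two cases.

(a) $C$ is affine of rank $m$, with arbitrary bounds. Here $A_k=C'$, and the projection onto a nonempty polyhedron with a fixed matrix is Lipschitz in the point and in the right-hand side [14].

(b) $C'$ has rank $m$ at all feasible points, and their distance from $\partial\Omega$ exceeds $\max_\Omega\|\nabla f\|$. Near the feasible set, $d_c$ is then the projection of $-\nabla f$ onto the null space of $C'$.

### 3.2. The algorithm

The radius $\delta_{k,0}$ has no effect on the first step once $\|d_k\|\le\delta_{\min}$, so we vary that step directly.

**Algorithm 1.** Given $x^0\in\Omega$, $\theta_{-1}\in(0,1)$, $\omega_k\ge0$, $r_k>0$ with $r_k\to0$, and $w\in(0,1)$, set $\bar s_0=1$. Iteration $k$ is as follows.

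*Step 0: Penalty parameter.* Set $\theta=\min\{1,\min\{\theta_{-1},\dots,\theta_{k-1}\}+\omega_k\}$.

*Step I: Restoration phase.* Find $y^k$ satisfying (2), by any procedure.

*Step II: Models.* Compute $g_k$, $A_k$ and $d_k$.

*Step III: Optimization phase.* Choose $\tau_k\in[1-w,1]$. For $s=\bar s_k,\bar s_k/2,\dots$, try $z=y^k+s\tau_kd_k$.

- If $f(z)<f(y^k)$, update $\theta$, and accept $z$ if (5) holds.
- If a trial with $s\le r_k$ is not accepted, set $z=y^k$, update $\theta$ and accept $z$ (a null step).

On acceptance, set $x^{k+1}=z$, $\theta_k=\theta$ and $s_k=s$.

*Step IV: Next scale.* Use one of the following rules throughout the run.

- *Rule R (restart).* Set $\bar s_{k+1}=1$.
- *Rule M (memory).* Set $\bar s_{k+1}=s_k$ if $\|d_k\|\ge\sqrt{r_k}$, and $\bar s_{k+1}=\bar s_k$ otherwise.

**Remark 1.** Rule R restarts the search as [1] does. We always take the trial point on the search ray, although [1] also permits other points. We omit the fallback search along a positive spanning set, which the implementation in [1] omits as well.

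The cost of a run is measured by

$$T_\varepsilon=\min\{k: h(y^k)\le\varepsilon,\ \|d_c(y^k)\|\le\varepsilon\}.$$

## 4. Convergence results

Hypotheses (A1)–(A5) are assumed throughout this section.

### 4.1. Convergence to feasible points

The next two lemmas hold for every choice of the $\tau_k$. They follow standard IR arguments [2,8,15].

**Lemma 1.** *All penalty parameters are at least $\bar\theta=1/(2+2\Lambda^3)$. The nonnegative numbers*

$$D_k=h(x^k)+f(y^k)-f(x^{k+1})$$

*satisfy $\sum_kD_k\le c_0$, where $c_0$ depends only on $\Lambda$.*

**Proof.** Let $H_k=h(x^k)-h(y^k)\ge h(x^k)/\Lambda$. If $f(z)\le f(y^k)$, then (2) gives $f(x^k)-f(z)\ge-\Lambda^2h(x^k)\ge-\Lambda^3H_k$. Hence every $\theta\le\bar\theta$ satisfies (4), which proves the first claim.

By (4) and (5), the accepted point has $\mathrm{Ared}(\theta_k)\ge h(x^k)/(20\Lambda)$. This includes null steps, for which $\mathrm{Ared}=\mathrm{Pred}$.

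The number $\theta_k$ exceeds the nonincreasing sequence $\min_{j\le k}\theta_j$ by at most $\omega_k$. Thus $\sum_{k\ge1}|\theta_k-\theta_{k-1}|\le1+2\Lambda$. Add a constant to $f$ so that $0\le f\le\Lambda$. Then $0\le\psi\le\Lambda$, and $\psi$ is $\Lambda$-Lipschitz in $\theta$. Telescoping gives $\sum_k\mathrm{Ared}(\theta_k)\le\Lambda(2+2\Lambda)$, which bounds $\sum_kh(x^k)$. Finally,

$$\sum_k[f(y^k)-f(x^{k+1})]\le\Lambda+\Lambda^2\sum_kh(x^k).\qquad\square$$

**Lemma 2.** *There is an integer $J\ge1$, depending only on $\Lambda$, with the following property. If $r_k\le(2^{-J}/\kappa)^2$ and $\|d_k\|\ge\sqrt{r_k}$, then every trial with $s\le2^{-J}$ is accepted.*

**Proof.** Put $t=s\tau_k\le2^{-J}$, and note that $\kappa r_k\le2^{-J}\|d_k\|$. For large $J$, Taylor's formula, (3) and $A_kd_k=0$ give

$$f(y^k)-f(z)\ge\tfrac12t\|d_k\|^2,\qquad h(z)-h(y^k)\le2^{-J}(1+\Lambda)t\|d_k\|^2. \tag{6}$$

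After the update of $\theta$, we have both $\mathrm{Pred}\ge h(x^k)/(2\Lambda)$ and $\mathrm{Pred}\ge\bar\theta[f(y^k)-f(z)]-\Lambda^2h(x^k)$. Hence $\mathrm{Pred}\ge\bar\theta t\|d_k\|^2/(2+4\Lambda^3)$. Since

$$\mathrm{Ared}-0.1\,\mathrm{Pred}=0.9\,\mathrm{Pred}-(1-\theta)[h(z)-h(y^k)],$$

condition (5) holds for large $J$. $\square$

Let $S=\{1,1/2,\dots,2^{-J}\}$. If the hypotheses of Lemma 2 hold and $\bar s_k\in S$, then the step is not null and $s_k\in S$. In particular, if $r_k\le(2^{-J}/\kappa)^2$ for all $k$, then $\bar s_k\in S$ for all $k$ under either rule.

**Remark 2.** Suppose that the first inequality in (6) is required of every trial, in place of simple decrease. Both lemmas remain valid. For small radii, each $k<T_\varepsilon$ has either $h(y^k)>\varepsilon/\Lambda$ or $\|d_k\|\ge\varepsilon/2$, where $\varepsilon\le1$. Thus $D_k\ge\min\{\varepsilon/\Lambda,\,2^{-J-3}(1-w)\varepsilon^2\}$, and $T_\varepsilon=O(\varepsilon^{-2})$ independently of $p$.

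### 4.2. Convergence to optimality

We first study exact trajectories of length $K=2p$. Fix $y\in\Omega$, $\varepsilon\in(0,1]$, $\eta>0$ and $(s_0,\dots,s_{K-1})\in S^K$. For $\tau\in[1-w,1]^K$ define points of $\Omega$ by

$$X_0=y,\qquad X_{k+1}=X_k+s_k\tau_kd_c(X_k). \tag{7}$$

**Definition 1.** The vector $\tau$ *stalls* if, for $k=0,\dots,K$,

$$h(X_k)\le\eta,\qquad |f(X_k)-f(y)|\le\eta,\qquad \|d_c(X_k)\|\ge\varepsilon. \tag{8}$$

**Lemma 3.** *There is $c_3\ge\Lambda$, depending only on $\Lambda$, with the following property. If $\mu\in(0,1]$ and $\eta=(\mu^3w/c_3)^{8p}\varepsilon^2$, then a uniformly distributed $\tau$ stalls with probability at most $\mu$.*

**Proof.** Set

$$\Gamma=1+\Lambda,\qquad c_1=16\Gamma^4,\qquad c_2=\max\{288c_1,2^J\},\qquad c_3=2\Gamma c_2,$$

$$\delta=(\mu^3w/c_2)^{2p},\qquad \ell_k=\Gamma^{k-K}\delta^2\varepsilon/\Lambda\quad(0\le k\le K).$$

These choices give

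$$K\delta\le\frac1{16\Lambda},\qquad \ell_k\le2^{-J}w\varepsilon,\qquad \eta\le\min\Big\{\frac1\Lambda,\frac{\delta^2\varepsilon\ell_0}4\Big\}. \tag{9}$$

Let $E$ be the event that $\tau$ stalls. We may assume $\Pr(E)>0$. Write $\rho_k=\|d_c(X_k)\|$.

*Step 1: Neighbouring trajectories.* Divide $[1-w,1]$ into $\max\{1,\lceil s_kw\rho_k/\ell_k\rceil\}$ equal cells. This partition depends only on $\tau_0,\dots,\tau_{k-1}$. Given $\tau$, draw $\tau_k'$ uniformly from the cell containing $\tau_k$, independently for each $k$. Let $\zeta_k\in[0,1]$ be $|\tau_k'-\tau_k|$ divided by the cell length. Let $\tau^{(j)}$ be $\tau$ with $\tau_j$ replaced by $\tau_j'$, and let $X^{(j)}$ be its trajectory.

Put $Y_j=\Pr(\tau^{(j)}\text{ stalls}\mid\tau)$. This is also the conditional probability of $E$ given the cell of $\tau_j$ and the other coordinates of $\tau$. Hence $\mathbb E[1/Y_j\mid E]\le1/\Pr(E)$, and Jensen's inequality gives $\mathbb E[\log Y_j\mid E]\ge\log\Pr(E)$. A second use of Jensen's inequality yields

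$$\Pr(\tau,\tau^{(0)},\dots,\tau^{(K-1)}\text{ all stall})=\mathbb E\Big[1_E\prod_jY_j\Big]\ge\Pr(E)^{K+1}. \tag{10}$$

Let $\mathcal F_k$ be generated by the pairs $(\tau_i,\tau_i')$, $i<k$. Given $\mathcal F_k$, the variable $\tau_k$ is uniform. Let $B_k\in\mathcal F_k$ be the event that $X$ and all $X^{(j)}$, $j<k$, satisfy (8) up to time $k$. These events decrease with $k$, and $B_K$ is the event in (10).

*Step 2: The differences are almost tangent to a level set.* We work on $B_k$. For $j<k$ define

$$q_{j,k}=(X_k^{(j)}-X_k)/\ell_k.$$

The choice of cells gives $\|X_{j+1}^{(j)}-X_{j+1}\|\le\ell_j$. By (A5), each later step multiplies this distance by at most $\Gamma$. Hence $\|q_{j,k}\|\le1$. Taylor's formula, (8) and (9) now give

$$\max\{|\langle\nabla f(X_k),q_{j,k}\rangle|,\ \|C'(X_k)q_{j,k}\|\}\le\frac{2\eta}{\ell_k}+\frac{\Lambda\ell_k}2\le\delta^2\varepsilon. \tag{11}$$

When bounds are active, $\|\nabla f(X_k)\|$ may be much larger than $\rho_k$. We therefore use the inner product norm

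$$\|v\|_k^2=\|v\|^2+\langle\nabla f(X_k),v\rangle^2/\rho_k^2.$$

Call $I\subset\{0,\dots,k-1\}$ *separated* if each $q_{j,k}$, $j\in I$, has $\|\cdot\|_k$-distance at least $\delta$ from the span of the others. Let $I$ be separated, and let $V$ be the span of its vectors. The coefficients of any $v\in V$ are at most $\|v\|_k/\delta$ in absolute value. By (11), both $|\langle\nabla f(X_k),v\rangle|/\rho_k$ and $\|C'(X_k)v\|$ are at most $K\delta\|v\|_k$. With (9), this gives

$$\|v\|_k\le2\|v\|,\qquad \frac{|\langle\nabla f(X_k),v\rangle|}{\rho_k}\le\frac{\|v\|}8,\qquad \|C'(X_k)v\|\le\frac{\|v\|}{8\Lambda}\qquad(v\in V). \tag{12}$$

By (A5), $V$ meets the range of $C'(X_k)^T$ only at $0$. Hence $|I|\le p$.

Let $u_k=d_c(X_k)/\rho_k$. We claim that

$$\|u_k-v\|_k\ge\tfrac12\qquad(v\in V). \tag{13}$$

This is clear if $\|v\|\ge2$. Otherwise, (3) and (12) give $|\langle\nabla f(X_k),u_k-v\rangle|/\rho_k\ge1-\frac14$.

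*Step 3: A volume that must grow.* Let $\operatorname{vol}_k$ be the volume of a parallelepiped in the norm $\|\cdot\|_k$, with value $1$ for the empty family. On $B_k$ we shall construct an $\mathcal F_k$-measurable separated set $I_k$, starting from $I_0=\emptyset$. Put

$$\Phi_k=\delta^{-|I_k|}\operatorname{vol}_k(q_{j,k}:j\in I_k).$$

Then $\Phi_0=1$, and Step 2 gives $\Phi_k\le(2/\delta)^p$.

Given $I_k$, let $b_j=s_k[d_c(X_k^{(j)})-d_c(X_k)]/\ell_k$ and define

$$P_k(t)=\operatorname{vol}_k\big((q_{j,k}+tb_j)_{j\in I_k},\,u_k\big)^2.$$

This Gram determinant is a polynomial in $t$ of degree at most $2p$, with $\mathcal F_k$-measurable coefficients. By (13),

$$\sqrt{P_k(0)}\ge\tfrac12\operatorname{vol}_k(q_{j,k}:j\in I_k)>0.$$

Set $R_k=\zeta_k\sqrt{P_k(\tau_k)/P_k(0)}$ on $B_k$, and $R_k=1$ elsewhere.

Now suppose that $B_{k+1}$ holds. From (7),

$$\Gamma q_{j,k+1}=q_{j,k}+\tau_kb_j\quad(j\in I_k),\qquad \Gamma q_{k,k+1}=\pm\zeta_k'u_k.$$

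Here $\zeta_k'\ge\zeta_k/2$, because $s_kw\rho_k/\ell_k\ge1$ by (9). Moreover, $\rho_{k+1}\le\Gamma\rho_k$ and $\|\nabla f(X_{k+1})-\nabla f(X_k)\|\le\Lambda\rho_k$. These imply $\|\cdot\|_k\le2\Gamma\|\cdot\|_{k+1}$. Consequently,

$$\operatorname{vol}_{k+1}(q_{j,k+1}:j\in I_k\cup\{k\})\ge\frac{\zeta_k\sqrt{P_k(\tau_k)}}{2(2\Gamma^2)^{p+1}}\ge c_1^{-p}R_k\operatorname{vol}_k(q_{j,k}:j\in I_k).$$

From $I_k\cup\{k\}$, repeatedly delete the smallest index whose vector has $\|\cdot\|_{k+1}$-distance less than $\delta$ from the span of the others. Let $I_{k+1}$ be the separated set that remains. A deletion cannot decrease $\delta^{-|I|}\operatorname{vol}_{k+1}$, so

$$\Phi_{k+1}\ge\frac{R_k}{\delta c_1^p}\,\Phi_k.$$

Multiplying these $K=2p$ inequalities, we obtain

$$\prod_{k<K}R_k\le(2\delta)^pc_1^{2p^2}\qquad\text{on }B_K. \tag{14}$$

*Step 4: Averaging.* The integral of $|x|^{-1/2}$ over an interval of length $w$ is at most $2\sqrt{2w}$. For complex $z\ne0$, we have $|1-\tau_k/z|\ge1/2$ if $|z|\ge2$, and $|1-\tau_k/z|\ge|\tau_k-\operatorname{Re}z|/2$ otherwise. In both cases

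$$\mathbb E\,|1-\tau_k/z|^{-1/2}\le4/\sqrt w.$$

Factor $P_k(t)/P_k(0)=\prod_i(1-t/z_i)$. There are at most $2p$ factors, so Hölder's inequality gives

$$\mathbb E\big[(P_k(\tau_k)/P_k(0))^{-1/(4p)}\mid\mathcal F_k\big]\le4/\sqrt w\qquad\text{on }B_k.$$

Also $\mathbb E[\zeta_k^{-1/(2p)}\mid\mathcal F_k,\tau_k]\le\mathbb E[\zeta_k^{-1/2}\mid\mathcal F_k,\tau_k]\le3$. Hence $\mathbb E[R_k^{-1/(2p)}\mid\mathcal F_k]\le12/\sqrt w$, and

$$\mathbb E\prod_{k<K}R_k^{-1/(2p)}\le(144/w)^p.$$

By (10), (14) and Markov's inequality,

$$\Pr(E)^{2p+1}\le\Pr(B_K)\le\sqrt{2\delta}\,(144c_1/w)^p\le\mu^{3p}\le\mu^{2p+1}.\qquad\square$$

We say that the first steps are *random* if each $\tau_k$ is uniform in $[1-w,1]$ and independent of everything computed before it.

**Theorem 1.** *Assume (A1)–(A5), and let the first steps be random. For each $\varepsilon\in(0,1]$ there is $\bar r=\bar r(\Lambda,\kappa,p,w,\varepsilon)>0$ such that, if $r_k\le\bar r$ for all $k$, then*

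$$\mathbb E\,T_\varepsilon\le\begin{cases}(c/w)^{8p}\,\varepsilon^{-2}&\text{under Rule M},\\ c^{p^2}w^{-8p}\,\varepsilon^{-2}&\text{under Rule R},\end{cases}$$

*where $c$ depends only on $\Lambda$.*

**Proof.** Take $\mu=1/2$ under Rule M and $\mu=\frac12(J+1)^{-K}$ under Rule R. Let $\eta$ be the tolerance of Lemma 3 for $\varepsilon/2$, and put

$$\eta'=\frac{\eta}{3\Lambda^2\Gamma^K},\qquad \bar r=\min\{\eta'/\kappa,\ (2^{-J}/\kappa)^2\}.$$

For each multiple $k_0$ of $K$, consider the window of indices $k_0,\dots,k_0+K$. Call it *useful* if at least one of the following holds:

(i) $D_{k_0}+\dots+D_{k_0+K}>\eta'$;

(ii) $T_\varepsilon\le k_0+K$;

(iii) $\bar s_{k_0+K}<\bar s_{k_0}$.

By Lemmas 1 and 2, at most $2c_0/\eta'+1+J$ of the windows with $k_0<T_\varepsilon$ are useful.

Suppose that a window is not useful. At each of its indices, $h(y^k)\le\eta'\le\varepsilon$, and so $\|d_c(y^k)\|>\varepsilon$. By (A5), $\|d_k\|\ge\varepsilon/2\ge\sqrt{r_k}$. Lemma 2 shows that the steps are not null and that $s_k\in S$. Under Rule M they all have $s_k=\bar s_{k_0}$ for $k_0\le k<k_0+K$. For these $k$, (2) and (A5) give

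$$\|y^{k+1}-y^k-s_k\tau_kd_c(y^k)\|\le\beta h(x^{k+1})+\Lambda\kappa r_k\le2\Lambda\eta'.$$

Let $X_j$ be the exact trajectory (7) from $y^{k_0}$ with the same scales and first steps. By induction on $j\le K$,

$$\|X_j-y^{k_0+j}\|\le2(\Gamma^j-1)\eta',\qquad h(X_j)\le\eta.$$

The second inequality keeps $X_j$ in $N$, so (A5) applies at the next step of the induction. We also have $|f(y^{k_0+j})-f(y^{k_0})|\le\Lambda^2\eta'$. It follows that $|f(X_j)-f(y^{k_0})|\le\eta$ and $\|d_c(X_j)\|\ge\varepsilon/2$. Thus $(\tau_{k_0},\dots,\tau_{k_0+K-1})$ stalls for the scales used.

Condition on the run before $\tau_{k_0}$ is drawn. There is one possible sequence of scales for a window that is not useful under Rule M, and there are at most $(J+1)^K$ under Rule R. By Lemma 3 and a union bound, the window is useful with conditional probability at least $1/2$. Therefore

$$\mathbb E\,T_\varepsilon\le K\sum_{i\ge0}\Pr(T_\varepsilon>iK)\le2K\Big(\frac{2c_0}{\eta'}+1+J\Big).$$

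Substituting the value of $\eta'$ gives both bounds. $\square$

**Theorem 2.** *Assume (A1)–(A5), and use Rule R with random first steps and any prescribed sequence $r_k\to0$. Almost surely, a subsequence of $\{y^k\}$ converges to a KKT point of (1), and $d_k\to0$ along it.*

**Proof.** Fix $\varepsilon$ and any $k_1$ beyond which $r_k\le\bar r$. The preceding proof applies with windows starting at $k_1$. It shows that, almost surely, some $k\ge k_1$ has $h(y^k)\le\varepsilon$ and $\|d_c(y^k)\|\le\varepsilon$. Use this for $\varepsilon=1,1/2,1/3,\dots$ with $k_1\to\infty$, and extract a convergent subsequence. By (A5), its limit $\bar x$ is feasible with $d_c(\bar x)=0$, and $d_k\to0$ along it. $\square$

## 5. A lower bound for every choice of first steps

Fix $a\in(0,1/2]$ and let $0<w\le1-a$. In this section all constants, including those in $O(\cdot)$, depend only on $a$.

### 5.1. The construction

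Put $R=4/a$ and $\vartheta=\sqrt w$. Choose an integer $l_0$ with $R(1-a)^{l_0/2}\le a/4$, and let

$$M=\lfloor(p-1)/3\rfloor,\qquad \nu=\vartheta^{M-1}.$$

We take $p$ so large that $M\ge2l_0$ and $\nu$ is as small as needed. This is possible uniformly in $w$, because $\vartheta\le\sqrt{1-a}$.

The variable $b$ consists of $M$ blocks $b_i=(u_i,v_i)\in\mathbb R^2\times\mathbb R$, with indices modulo $M$. Write $e(\varphi)=(\cos\varphi,\sin\varphi)$, and $u_i=\|u_i\|e(\varphi_i)$ when $u_i\ne0$. Define

$$Q_i=\tfrac12\sum_{j\ne i}\|b_j\|^2,\qquad W_i=-\langle u_i,e(Q_i)\rangle,\qquad V_i=\sin(Q_i-\varphi_i)-v_i.$$

To see the purpose of these functions, suppose that $b_i=0$, so that $W_i=0$. A gradient step for $W_i$ writes $Q_i$ into the angle $\varphi_i$. At the new point $V_i=0$, *whatever the step length*. A gradient step of length $t$ for $V_i$ then multiplies all the other blocks by $1-t$. After a full cycle, block $i$ is almost zero and can be used again. The coordinates $v_i$ record the position in the cycle.

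Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,a/3]$ and to $1$ on $[a/2,\infty)$. Let $R_1=R/\sqrt a+3$, and let $\chi_0$ be smooth, equal to $1$ on $[0,R_1]$ and to $0$ on $[2R_1,\infty)$. Set

$$F(b)=\chi_0(\|b\|)\sum_i\chi(v_{i-1})\Big[\prod_{l=0}^{l_0-1}\big(1-\chi(v_{i+l})\big)\Big]\Big[\big(1-\chi(\|u_i\|)\big)W_i+\chi(\|u_i\|)V_i\Big].$$

The function $F$ is $C^\infty$. Near any point with $\|b\|\le2R_1$, at most $(6R_1/a)^2$ summands are nonzero. There $\|\nabla Q_i\|\le2R_1$ and $\|\nabla^2Q_i\|\le1$. Hence $|F|$, $\|\nabla F\|$ and $\|\nabla^2F\|$ are bounded by a constant $L\ge1$ that depends only on $a$.

We say that $b$ is in *state $i$* if

$$v_{i-1}\ge3a/4,\qquad \|b_{i-l}\|\le R\vartheta^{l-1}\quad(l=1,\dots,M). \tag{15}$$

An *admissible step* replaces $b$ by $b-t(\nabla F(b)+\varrho)$, where $t\in[1-w,1]$ and $\|\varrho\|\le\nu^2$.

**Lemma 4.** *For large $p$, any two admissible steps lead from state $i$ to state $i+1$. At the initial point and at the intermediate point, $|F|\le c_4\nu$ and $\|\nabla F\|\ge1$, where $c_4\ge1$ is a constant.*

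**Proof.** Let $b$ be in state $i$. Then $\|b\|\le R/\sqrt a$, $\|b_i\|\le R\nu$, and $|v_{i-l}|\le a/4$ for $l_0<l\le M$. So only the summands with index $i-l+1$, $1\le l\le l_0$, can be nonzero near $b$. Those with $l\ge2$ contain the factor $1-\chi(v_{i-1})=0$. In summand $i$ the product equals $1$, because $M\ge2l_0$. Therefore $F=W_i$ near $b$. In particular, $|F(b)|\le R\nu$ and $\|\nabla_{u_i}F(b)\|=1$.

For $j\ne i$ we have $\nabla_{b_j}W_i=-\langle u_i,e'(Q_i)\rangle b_j$. A first step of length $t$ thus gives a point $b'$ with

$$u_i'=t\,e(Q_i(b))+O(\nu),\qquad v_i'=O(\nu),\qquad b_j'=(1+O(\nu))b_j+O(\nu^2)\quad(j\ne i).$$

The $O(\nu^2)$ terms have total norm at most $\nu^2$, so $Q_i(b')=Q_i(b)+O(\nu)$. Since $t\ge a$, we obtain

$$3a/4\le\|u_i'\|\le1+O(\nu),\qquad Q_i(b')-\varphi_i'=O(\nu)\pmod{2\pi}.$$

Also $\|b'\|<R_1$, and each $v_j$ has changed by $O(\nu)$. The same summand is therefore selected, and $F=V_i$ near $b'$. At $b'$,

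$$F=O(\nu),\qquad \partial_{v_i}F=-1,\qquad \|\nabla_{u_i}F\|\le\frac4{3a},\qquad \nabla_{b_j}F=(1+O(\nu^2))b_j'\quad(j\ne i).$$

A second step of length $t'$ gives a point $b''$ with

$$v_i''=t'+O(\nu)\ge\frac{3a}4,\qquad \|b_i''\|\le2+\frac4{3a}+O(\nu)\le R.$$

For $1\le l\le M-1$, we use $|1-t'|\le\vartheta^2$ and $\nu\le\vartheta^l$ to get

$$\|b_{i-l}''\|\le(\vartheta^2+O(\nu^2))(1+O(\nu))R\vartheta^{l-1}+O(\nu^2)\le(\vartheta+O(\nu))R\vartheta^l\le R\vartheta^l.$$

These are the conditions (15) for $i+1$. $\square$

### 5.2. The number of iterations

**Theorem 3.** *For each $a\in(0,1/2]$ there are positive constants $\Lambda_0$, $p_0$, $\varepsilon_0$ and $c'$ with the following property. Let $m\ge1$, $p\ge p_0$, $0<w\le1-a$ and $0<\varepsilon\le\varepsilon_0$. Then there is a problem (1) with linear constraints, a $C^\infty$ objective and a feasible $x^0$, satisfying (A1), (A2) and (A5) with $\Lambda=\Lambda_0$, on which every run of Algorithm 1 satisfying (A4) with $\kappa r_k\le\varepsilon w^p$ for all $k$ has*

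$$T_\varepsilon\ge c'\,w^{-p/7}\,\varepsilon^{-2}.$$

*This holds under both rules and for all choices of $\tau_k\in[1-w,1]$.*

**Proof.** Put $\lambda=2\vareps{}$ and $\gamma=(8c_4\nu/a)^{1/2}$. For large $p$, $2\nu^2\le\gamma\le1$. Write the first $3M+1\le p$ coordinates of $x$ as $\lambda(b,\xi)$, with $\xi\in\mathbb R$, and define

$$f(x)=\lambda^2\big(F(b)-\gamma\xi\big),\qquad C(x)=(x_{p+1},\dots,x_n).$$

The box $\Omega$ is given by

$$\|b\|_\infty\le R_1+L+1,\qquad 0\le\xi\le\Xi:=\frac1{2\lambda^2\gamma},$$

and $|x_j|\le n^{-1/2}$ for the remaining coordinates.

For small $\varepsilon_0$, the oscillation of $f$ on $\Omega$ is at most $2\lambda^2L+1/2\le1$, and $\|\nabla f\|\le\lambda(L+1)\le1$. Also $\nabla f$ is $L$-Lipschitz, $h\le1$, and $C'$ has orthonormal rows. Projection onto $T(y)$ acts coordinatewise, so $d_c$ is $(L+2)$-Lipschitz. Since $A_k=C'$, hypotheses (A1), (A2) and (A5) hold with $\Lambda_0=L+2$.

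Start with $v_0=1$ and all other coordinates zero. This point is feasible and is in state $1$. All later iterates are feasible, so $y^k=x^k$.

While $\xi+2\gamma\le\Xi$, the projection in $d_k$ does not affect the coordinates $(b,\xi)$. The error of $g_k$ is at most $\varepsilon w^p\le\lambda\nu^2$. Hence the first trial makes an admissible step in $b$, and increases $\xi$ by an amount in $[a\gamma/2,\,2\gamma]$. By Lemma 4, it decreases $f$ by at least

$$\lambda^2\big(a\gamma^2/2-2c_4\nu\big)=2c_4\lambda^2\nu>0.$$

By induction, every first trial is accepted and $\bar s_k=1$. At these iterates, $\|d_c(y^k)\|\ge\lambda\|\nabla F\|\ge2\varepsilon$. Since $\xi\le2\gamma k$ at iteration $k$,

$$T_\varepsilon\ge\Big\lfloor\frac{\Xi}{2\gamma}\Big\rfloor=\Big\lfloor\frac{a}{128c_4\,\nu\,\varepsilon^2}\Big\rfloor.$$

Finally, $1/\nu=w^{-(M-1)/2}\ge w^{-p/7}$ for $p\ge42$. $\square$

**Corollary 1.** *Fix a sufficiently large $\Lambda$. Let $p$ be large and $\varepsilon$ small, and use random first steps and sufficiently small interpolation radii. Under (A1)–(A5), the worst-case value of $\mathbb E\,T_\varepsilon$ is*

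$$w^{-\Theta(p)}\,\varepsilon^{-2}$$

*for Rule M when $0<w\le1/2$, and for Rule R when $0<w\le2^{-p}$.*

**Proof.** Apply Theorem 1, and Theorem 3 with $a=1/2$. In the first range $c^{8p}\le w^{-O(p)}$, and in the second $c^{p^2}\le w^{-O(p)}$. $\square$

**Remark 3.** The constant $\Lambda_0$ must depend on $a$. For a fixed Lipschitz constant, short enough steps give sufficient decrease automatically, by (6).

## 6. Conclusions

The acceptance tests of IR-DFO do not guarantee a KKT limit point. Under (A1)–(A5), they do so almost surely after an arbitrarily small random perturbation of the first trial step. With accurate models they then attain the order $\varepsilon^{-2}$. However, no choice of first steps bounded away from zero makes the constant polynomial in $n-m$, whereas a sufficient decrease test makes it independent of the dimension.

Two questions remain open. For Rule R with fixed $w$, our bounds place the constant between $2^{\Omega(p)}$ and $2^{O(p^2)}$, and we do not know its true order. We also do not know whether Theorem 2 holds when (A5) is replaced by the Mangasarian–Fromovitz condition.
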